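# HOW TO SCALE A HILL PLOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drees, de Haan and Resnick judged a Hill plot by the fraction of its horizontal axis over which the graph lies within the optimal estimation error of the true value. Under a second order condition with $\rho<0$, the logarithmic axis they recommend yields a fraction of order $1/\log n$. For iid data under the same condition, we construct a data-driven axis whose fraction is bounded away from zero in probability. We then consider von Mises classes whose second order exponent $\beta$ is only known to lie in a compact interval. Up to powers of $\log\log n$, the largest worst-case mean fraction achievable by any plot is $\exp\{\omega(\beta)\sqrt{2\log\log n}\}/\log n$, with $\omega$ explicit, and the new axis achieves it. Over these classes, no nonrandom axis asymptotically beats the logarithmic one on average over all $\beta>0$, and no plot improves the order $1/\log n$ uniformly in probability.

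*Key words and phrases.* Hill plot, occupation time, heavy tails, second order condition, adaptation, minimax bound.

## 1. Introduction

The tail index of a heavy tailed sample is often read from a graph, and what the graph reveals depends on the scale of its horizontal axis. This paper asks which scale is best.

Let $X_1,\dots,X_n$ be positive iid random variables with distribution function $F$, where $1-F$ is regularly varying with index $-1/\gamma<0$. Write $X_{(1)}\ge\dots\ge X_{(n)}$ for the order statistics. The estimators of $\gamma$ due to Hill (1975) are the averages

$$H_i:=\frac1i\sum_{j=1}^i Z_j,\qquad Z_j:=j\log\frac{X_{(j)}}{X_{(j+1)}},\qquad 1\le i<n .$$

By an *axis* we mean a probability vector $\mu=(\mu_1,\dots,\mu_{n-1})$, where $\mu_i$ is the share of the display given to $H_i$. The axis is *fixed* if it does not depend on the data. The traditional Hill plot uses equal shares. The altHill plot of Resnick and Stărică (1997) uses

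$$\mu_i^{\rm alt}:=\frac{\log((i+1)/i)}{\log n}.$$

More generally, a *plot* is any probability measure $\nu$ on $\mathbb R$ depending measurably on the data. It records the distribution of the heights of a graph, so an axis $\mu$ is identified with the plot $\sum_i\mu_i\delta_{H_i}$. Graphs of smoothed or bias-corrected estimators are plots too, and so are point estimators. The occupation time of the strip of half-width $r$ is

$$\mathrm{PER}(\nu,r):=\nu[\gamma-r,\gamma+r].$$

This criterion comes from Drees, de Haan and Resnick (2000), hereafter DHR; we follow the numbering of their 1998 technical report. Their Theorem 2 lets the strip shrink at the optimal rate of the Hill estimator. For second order parameter $\rho<0$, it shows that the occupation time is of order $1/\log n$ for the altHill plot and polynomially small for the traditional plot. The logarithmic scale is still the recommended one (Belzile and Davison, 2026). However, the theorem compares only two axes, and the report closes by asking whether the axis can be adapted to the distribution.

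The closest later results we know concern point estimation. When the second order exponent is known, the optimal rate is due to Hall and Welsh (1984), and Drees (2001) obtained minimax bounds under zero-one loss. When it is unknown, Hall and Welsh (1985) and Drees and Kaufmann (1998) estimate the optimal number of order statistics for a fixed distribution with a suitable second order expansion. Uniformly over classes of distributions, the rate deteriorates by a power of $\log\log n$ (Carpentier and Kim, 2015; Boucheron and Thomas, 2015; see also Lederer, Sabourin and Taheri, 2025). These results say how much the strip must be widened to be hit with high probability. They do not determine how much mass can be placed in the strip of the original width.

We construct one data-driven axis and prove three results.

1. Under the second order condition of DHR with $\rho<0$, it raises the occupation time from order $1/\log n$ to order one. For $\rho=0$, its occupation time is of larger order than $1/\log n$ (Theorem 1).
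2. Over von Mises classes with unknown exponent in a compact interval, its worst-case mean occupation time is optimal among all plots, up to powers of $\log\log n$. The optimum exceeds $1/\log n$ by a factor $\exp\{\omega\sqrt{2\log\log n}\}$, and we find the exact constant $\omega$ (Theorem 2, our main result).
3. Over the same classes, the altHill plot is optimal on average among fixed axes, and its order in probability cannot be improved uniformly by any plot (Theorem 3).

All three results concern the whole range $1\le i<n$ and need no condition on the left tail.

## 2. Results

Let $U(t):=F^{\leftarrow}(1-1/t)$. The second order condition is

$$\lim_{t\to\infty}\frac{\log U(tx)-\log U(t)-\gamma\log x}{A(t)}=\frac{x^\rho-1}{\rho},\qquad x>0, \tag{2.1}$$

where $\rho\le0$, the function $A$ tends to $0$ and is eventually of constant sign, and the right side is $\log x$ if $\rho=0$. Let $(k_n)$ be an intermediate sequence, meaning $k_n\to\infty$ and $k_n/n\to0$, such that

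$$k_n^{1/2}|A(n/k_n)|\to1. \tag{2.2}$$

Throughout, $W$ is a standard Brownian motion. Theorem 2 of DHR states that for intermediate $(l_n)$ with $l_n/k_n\to\infty$,

$$\sum_{i=1}^{l_n}\log\frac{i+1}{i}\,1\{|H_i-\gamma|\le\epsilon k_n^{-1/2}\}\ \xrightarrow{d}\ \int_0^\infty 1\Big\{\Big|\frac{\gamma W(t)}t+\frac{t^{-\rho}}{1-\rho}\Big|\le\epsilon\Big\}\frac{dt}t<\infty, \tag{2.3}$$

provided that either $\rho<0$, or $\rho=0$, $\epsilon<1$ and $|A|$ is eventually decreasing. The left side, divided by $\log(l_n+1)$, is the occupation time of the altHill plot cut off at $l_n$.

We now define the new axis for large $n$. Put

$$u:=\sqrt{2\log\log n},\qquad R:=\lceil u^8\rceil,\qquad \tau:=\sqrt{u^2+2\log u}.$$

Let $\mathcal M$ be the set of integers $\lceil e^{j/u}\rceil$, $j\in\mathbb N$, that lie in $[n^{1/u},(n-1)/R]$. For $m\in\mathcal M$ and $1\le i\le m$, set

$$p(m):=\frac{\log m}{2\log(n/m)},\qquad w_{i,m}:=1-\Big(\frac im\Big)^{p(m)},\qquad a_{i,m}:=\frac{w_{i,m}}{(\sum_{j\le m}w_{j,m}^2)^{1/2}}.$$

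The axis magnifies the neighborhoods of three indices.

- $\kappa_1$ is the smallest $m\in\mathcal M$ with $\big|\sum_{i\le m}a_{i,m}(Z_i-H_{Rm})\big|>\tau H_{Rm}$. If there is none, $\kappa_1:=n-1$.
- $\kappa_2$ is the largest $m<n$ such that $\sqrt i\,|H_j-H_i|\le u^2H_i$ whenever $n^{1/u}\le i\le j\le m$.
- $\kappa_3$ is the largest $m\le\kappa_2$ with $\sqrt m\,|H_m-H_{\lceil m/2\rceil}|\le H_m$.

The *tuned Hill plot* displays $H_{\lfloor t\rfloor}$, $1\le t<n$, against the abscissa

$$\chi(t):=\sqrt{\frac{\log t}{\log n}}+\frac1\pi\sum_{l=1}^3\arctan\Big(\log\frac t{\kappa_l}\Big).$$

Its axis is $\hat\mu_i:=(\chi(i+1)-\chi(i))/(\chi(n)-\chi(1))$. This involves neither the width of the strip nor any parameter of $F$. Since $\chi(n)-\chi(1)\le4$ and $\chi'(t)\ge1/(2t\log n)$, for every sample and every $r$ we have

$$\mathrm{PER}(\hat\mu,r)\ge\tfrac18\,\mathrm{PER}(\mu^{\rm alt},r). \tag{2.4}$$

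**Theorem 1.** *Assume (2.1) and (2.2), and let $\epsilon>0$. Then*

$$\frac1{\mathrm{PER}(\hat\mu,\epsilon k_n^{-1/2})}=\begin{cases}O_P(1),&\rho<0,\\[2pt] O_P\big(\sqrt{\log n\,\log k_n}\big)=o_P(\log n),&\rho=0.\end{cases}$$

Thus, in every case covered by (2.3), the tuned plot beats the altHill plot with $l_n=n/\log n$ by a factor tending to infinity in probability.

Optimality has to be discussed uniformly over a class of distributions, since a horizontal line is a perfect plot for one value of $\gamma$. We use von Mises classes of the kind considered by Drees (2001) and Boucheron and Thomas (2015). Fix $\epsilon>0$, $D>0$, $s_0\in(0,1)$ and an interval $B=[\beta_1,\beta_2]$ with $0<\beta_1<\beta_2<\infty$. Let $\mathcal F_\beta$ consist of all distributions on $(0,\infty)$ for which there are $\gamma>0$ and a measurable function $\eta$ with

$$\log\frac{U(1/s)}{U(1/s')}=\gamma\int_s^{s'}\frac{1+\eta(v)}v\,dv\quad(0<s<s'\le s_0),\qquad|\eta(v)|\le Dv^\beta. \tag{2.5}$$

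For this class, the counterparts of $k_n$ and of the half-width of the strip are

$$k=k_n(\beta):=(n^\beta/D)^{2/(2\beta+1)},\qquad r_n:=\epsilon\gamma k^{-1/2}.$$

Note that $D(k/n)^\beta=k^{-1/2}$. Finally, define

$$\omega(\beta):=\epsilon^{1+1/(2\beta)}\sqrt{\frac{2\beta^2}{(\beta+1)(2\beta+1)}},\qquad \psi_n(\beta):=\frac{\exp\{\omega(\beta)\sqrt{2\log\log n}\}}{\log n}.$$

**Theorem 2.** *There is a constant $C$, depending only on $\epsilon,D,s_0,B$, such that for all large $n$,*

$$\inf_{\beta\in B}\ \inf_{F\in\mathcal F_\beta}\frac{E_F\,\mathrm{PER}(\hat\mu,r_n)}{\psi_n(\beta)}\ \ge\ (\log\log n)^{-10-4\beta_2}, \tag{2.6}$$

*while every plot $\nu$ satisfies*

$$\inf_{\beta\in B}\ \inf_{F\in\mathcal F_\beta}\frac{E_F\,\mathrm{PER}(\nu,r_n)}{\psi_n(\beta)}\ \le\ C\log\log\log n. \tag{2.7}$$

DISCUSSION:

(1) Powers of $\log\log n$ are $e^{o(u)}$, and $B$ may be arbitrarily short. So the constant $\omega(\beta)$ is exact: the tuned plot achieves it for all $\beta$ at once, and no plot achieves $\omega(\beta)+c$, with $c>0$, uniformly on an interval. The competitor in (2.7) is allowed to know $\epsilon$, $D$, $s_0$ and $B$.

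(2) Drawing a point from $\nu$ produces a randomized estimator, and $E_F\,\mathrm{PER}(\nu,r_n)$ is the probability that its error is at most $r_n$. Theorem 2 therefore also determines, up to powers of $\log\log n$, the best probability with which such an estimator can reach the nonadaptive rate when $\beta$ is unknown.

(3) Several ingredients are borrowed. The indices $\kappa_1$ and $\kappa_2$ follow the principle of Lepski (1990), and $\kappa_2$ is essentially the preliminary rule of Drees and Kaufmann (1998). Where their estimator of the optimal sample fraction is consistent, it could replace $\kappa_3$ in the case $\rho<0$ of Theorem 1. Optimal weighting of log-spacings goes back to Csörgő, Deheuvels and Mason (1985). Least favorable perturbations of the form $(x-t^\beta)_+$ are familiar from Donoho and Liu (1991) and Drees (2001). Perturbing a Pareto law at about $\log n$ different scales is the device of Carpentier and Kim (2015).

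The last result identifies the senses in which the logarithmic axis cannot be beaten. Let $F_\beta\in\mathcal F_\beta$ be given by $\log U(t)=\log t+D(1-t^{-\beta})/\beta$, $t>1$. It satisfies (2.1) with $\gamma=1$, $\rho=-\beta$ and $A(t)=Dt^{-\beta}$. For this distribution, the mean of the limit in (2.3) is

$$Q(\beta):=\int_0^\infty g_\beta(t)\frac{dt}t,\qquad g_\beta(t):=P\Big\{\Big|\frac{W(t)}t+\frac{t^\beta}{1+\beta}\Big|\le\epsilon\Big\}.$$

**Theorem 3.** (i) *Uniformly in $\beta\in B$,*

$$\inf_{F\in\mathcal F_\beta}E_F\,\mathrm{PER}(\mu^{\rm alt},r_n)\ \sim\ E_{F_\beta}\mathrm{PER}(\mu^{\rm alt},r_n)\ \sim\ \frac{Q(\beta)}{\log n}. \tag{2.8}$$

*Moreover,*

$$\limsup_{n\to\infty}\ \sup_{\mu\ {\rm fixed}}\int_B\frac{E_{F_\beta}\mathrm{PER}(\mu,r_n)}{E_{F_\beta}\mathrm{PER}(\mu^{\rm alt},r_n)}\,\frac{2\,d\beta}{(2\beta+1)^2}\le1. \tag{2.9}$$

(ii) *Put $\Pi_n(\nu,y):=\inf_{\beta\in B}\inf_{F\in\mathcal F_\beta}P_F\{\mathrm{PER}(\nu,r_n)\ge y/\log n\}$. There is a constant $C$ such that, with the supremum taken over all plots,*

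$$\lim_{y\downarrow0}\liminf_{n\to\infty}\Pi_n(\mu^{\rm alt},y)=1,\qquad \limsup_{n\to\infty}\sup_\nu\Pi_n(\nu,y)\le Cy^{-1/2}\quad(y>0). \tag{2.10}$$

DISCUSSION:

(1) The weight in (2.9) is a probability density on $(0,\infty)$, and $B$ is arbitrary. Suppose that, for a sequence of fixed axes, the ratio in (2.9) has lower limit at least $1$ for every $\beta$. Then by Fatou's lemma this lower limit equals $1$ for almost every $\beta$. Also, (2.8) and (2.9) show that no fixed axis can achieve (2.6).

(2) By (2.10), the gain in Theorem 1 cannot be made uniform by any method. For the least favorable distributions, the gain in the mean in Theorem 2 comes from rare samples on which the plot is very informative.

(3) By (2.4), the first statement in (2.10) holds for $\hat\mu$ as well. So the tuned plot also has the optimal uniform order in probability.

## 3. Proofs

Call an interval $[s,t]\subset[1,n)$ *good* if $H_{\lfloor v\rfloor}$ lies in the strip under consideration for all $v\in[s,t]$. If $[s,t]$ is good, then the occupation time of the tuned plot is at least

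$$\frac{\chi(t)-\chi(s)}4=\frac14\int_s^t\Big(\frac1{2\sqrt{\log v\,\log n}}+\frac1\pi\sum_{l=1}^3\frac1{1+\log^2(v/\kappa_l)}\Big)\frac{dv}v. \tag{3.1}$$

Put $i_0:=\lceil n^{1/u}\rceil$. This sequence grows faster than every power of $\log n$ and more slowly than every power of $n$. We often use the identity $\log n=e^{u^2/2}$.

*Proof of Theorem 1.* We use Theorem 1 of DHR. Under (2.1), there are versions of the Hill estimators and a Brownian motion $W$ such that, for all intermediate sequences $(j_n)$ and $(l_n)$, almost surely and uniformly in $j_n\le i\le l_n$,

$$H_i=\gamma+\gamma\frac{W(i)}i+(1+o(1))\frac{A(n/i)}{1-\rho}+O\Big(\frac{\log i}i\Big). \tag{3.2}$$

The function $|A|$ is regularly varying with index $\rho$, and $k_n$ is regularly varying with index $-2\rho/(1-2\rho)$ (DHR, discussion of Theorem 2). It follows from (3.2) that, in the uniform norm on compact subsets of $(0,\infty)$,

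$$k_n^{1/2}(H_{\lceil k_nt\rceil}-\gamma)\ \xrightarrow{d}\ Y(t):=\gamma\frac{W(t)}t\pm\frac{t^{-\rho}}{1-\rho}, \tag{3.3}$$

where the sign is that of $A$.

Almost surely, $Y$ is continuous and takes both signs in every neighborhood of $0$, so it has a zero. Given $\alpha>0$, there are therefore $M>1$ and $d>0$ such that, with probability greater than $1-\alpha$, we have $|Y|<\epsilon$ on some interval $[t,(1+2d)t]\subset[1/M,M]$. This is an open condition on the path. Hence, for large $n$, with probability greater than $1-\alpha$ there is a good interval

$$[i,(1+d)i]\subset[k_n/M,Mk_n].$$

If $\rho=0$, the assertion follows from the first term in (3.1) and from $\log k_n=o(\log n)$. If $\rho<0$, it follows from (3.1) once we show that $\log(\kappa_3/k_n)=O_P(1)$.

So let $\rho<0$, and put $l_n:=\lfloor k_n\log n\rfloor$, which is an intermediate sequence. By (3.2), $H_i\to\gamma$ uniformly in $i_0\le i\le l_n$. The Potter bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) give, for large $n$,

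$$|A(n/i)|\le2k_n^{-1/2}\quad(i\le k_n),\qquad |A(n/i)|\ge\tfrac12k_n^{-1/2}\quad(k_n\le i\le l_n).$$

The first bound, (3.2) and the law of the iterated logarithm yield $\max_{i_0\le i\le k_n}\sqrt i\,|H_i-\gamma|=O_P(u)$. Thus $P\{\kappa_2\ge\lfloor k_n\rfloor\}\to1$.

Write $T_m:=\sqrt m\,|H_m-H_{\lceil m/2\rceil}|$. Uniformly in $k_n\le m\le l_n$ we have $A(n/\lceil m/2\rceil)/A(n/m)\to2^\rho<1$. So (3.2) and the second Potter bound give, for some $c>0$ and all such $m$,

$$T_m\ge c\,(m/k_n)^{1/2}-\zeta_n(m/k_n)^{1/4}-o(1).$$

Here $\zeta_n$ is a constant multiple of $\sup_{t\ge1/2}t^{-3/4}k_n^{-1/2}|W(k_nt)|$, a finite variable whose law does not depend on $n$. Taking $m=l_n$ and using $u^2=o(\sqrt{\log n})$, we get $P\{\kappa_2<l_n\}\to1$. The same inequality then shows that $\kappa_3/k_n=O_P(1)$.

Finally, $t^{1/2}(Y(t)-Y(t/2))$ is normal with variance $\gamma^2$ and with mean tending to $0$ as $t\downarrow0$. The event that its modulus is below $\gamma/2$ for infinitely many $t=2^{-j}$ therefore has positive probability. By Blumenthal's zero-one law, it has probability one. In view of (3.3), given $\alpha>0$ there is $J$ such that, for large $n$, with probability greater than $1-\alpha$ we have $T_m\le H_m$ for some $m=\lceil2^{-j}k_n\rceil$ with $1\le j\le J$. Together with $P\{\kappa_2\ge\lfloor k_n\rfloor\}\to1$, this proves $k_n/\kappa_3=O_P(1)$. □

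From now on, $c$ and $C$ denote positive constants depending only on $\epsilon,D,s_0,B$. Inequalities are asserted for large $n$, and all estimates are uniform in $\beta\in B$ and $F\in\mathcal F_\beta$. We abbreviate $\omega=\omega(\beta)$.

Replacing each $X_i$ by $X_i^{1/\gamma}$ divides the $Z_i$ and $H_i$ by $\gamma$ and does not change $\kappa_1,\kappa_2,\kappa_3$. When studying $\hat\mu$ or a fixed axis, we may therefore take $\gamma=1$.

Represent $X_{(i)}=U(1/V_i)$, where $V_1<\dots<V_n$ are uniform order statistics, and put $V_{n+1}:=1$. The variables $\xi_i:=i\log(V_{i+1}/V_i)$ are iid standard exponential (Reiss, 1989, Corollary 1.6.11). Since $V_i=\exp(-\sum_{j\ge i}\xi_j/j)$, both $V_i$ and $Z_i$ are functions of $\xi_i,\dots,\xi_n$. By (2.5),

$$Z_i-\xi_i=i\int_{V_i}^{V_{i+1}}\frac{\eta(v)}v\,dv,\qquad |Z_i-\xi_i|\le DV_{i+1}^\beta\,\xi_i\qquad\text{if }V_{i+1}\le s_0. \tag{3.4}$$

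We split the Hill estimator as

$$H_i=1+\frac{S_i}i+b_i,\qquad S_i:=\sum_{j\le i}(\xi_j-1),\qquad b_i:=\frac1i\sum_{j\le i}(Z_j-\xi_j).$$

Let $m_1$ be the smallest element of $\mathcal M$ that is at least $\epsilon^{1/\beta}k$, and put

$$m_0:=\lfloor k/R\rfloor,\qquad K:=Rm_1,\qquad\delta:=u^{-16-8\beta_2}.$$

Then $m_1=\epsilon^{1/\beta}k\,(1+O(1/u))$, $i_0<m_0<m_1<K=o(n)$, and $K/m_0\le Cu^{16}$.

**Lemma 1.** *There is an event $\Omega_0$ with $P(\Omega_0^c)\le(\log n)^{-2}$ on which*

$$\max_{j\le i}|S_j|\le u^{3/2}\sqrt i,\qquad i_0\le i\le2K, \tag{3.5}$$

$$|Z_i-\xi_i|\le(1+Cu^{-2})\,k^{-1/2}\Big(\frac{i\vee i_0}k\Big)^\beta\xi_i,\qquad1\le i\le2K, \tag{3.6}$$

$$\max_{j\le i}\,j|H_j-1|\le Cu^{3/2}\sqrt i,\qquad i_0\le i\le k\vee m_1, \tag{3.7}$$

$$|H_j-H_i|\le u^{-2}k^{-1/2},\qquad m_0\le i\le K,\quad i\le j\le(1+\delta)i. \tag{3.8}$$

*Proof.* We have $\log Ee^{t(\xi_1-1)}\le t^2$ for $|t|\le1/2$. Doob's inequality therefore gives

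$$P\Big\{\max_{j\le l}|S_j|>y\sqrt l\Big\}\le2e^{-y^2/4},\qquad0<y\le\sqrt l.$$

We apply this with $y=u^{3/2}/4$. The lengths $l=2^hi_0$ yield (3.5). Next take $l_0=m_0$ and $l_{h+1}=\lceil(1+\delta)l_h\rceil$, and apply the inequality to the increments of $S$ on the intervals $[l_h,(1+3\delta)l_h]$. This yields

$$|S_j-S_i|\le u^{3/2}\sqrt{\delta i}\qquad\text{for all }i,j\text{ as in (3.8)}. \tag{3.9}$$

The exceptional events have total probability at most $C\delta^{-1}e^{-u^3/64}\log n=o((\log n)^{-2})$.

By the binomial Chernoff bound, $P\{V_{i+1}>(1+u^{-2})i/n\}\le e^{-ci/u^4}$. The sum of these bounds over $i_0\le i\le2K$ is also $o((\log n)^{-2})$. Let $\Omega_0$ be the complement of all the exceptional events. Then (3.6) follows from (3.4) and the monotonicity of the $V_i$.

By (3.5), $\xi_1+\dots+\xi_i\le2i$ for $i_0\le i\le2K$. Hence, for $i$ as in (3.7), we have $\sum_{j\le i}|Z_j-\xi_j|\le Ck^{-1/2}i\le C\sqrt i$, which proves (3.7).

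Now let $i,j$ be as in (3.8). By (3.5) and (3.9),

$$\Big|\frac{S_j}j-\frac{S_i}i\Big|\le2u^{3/2}\sqrt{\delta/m_0}\le Cu^{-5/2}k^{-1/2}.$$

Moreover,

$$b_j-b_i=-\frac{j-i}j\,b_i+\frac1j\sum_{i<l\le j}(Z_l-\xi_l). \tag{3.10}$$

For $l\le2K$ we have $|Z_l-\xi_l|\le Cu^{8\beta}k^{-1/2}\xi_l$ by (3.6), and (3.9) gives $\sum_{i<l\le j}\xi_l\le2\delta i$. Thus $|b_j-b_i|\le C\delta u^{8\beta}k^{-1/2}\le Cu^{-16}k^{-1/2}$, and (3.8) follows. □

*Proof of (2.6).* The argument rests on a dichotomy. If $H_K$ is inside the strip, then $\kappa_2$ locates a good interval. If it is not, then with probability about $\psi_n(\beta)$ the rule $\kappa_1$ is triggered by a fluctuation that also forces the graph to cross the true value.

By (3.1),

$$\mathrm{PER}(\hat\mu,r_n)\ge c\,\delta/\log^2u \tag{3.11}$$

whenever one of the $\kappa_l$ lies in $[m_0,2K]$ and an interval $[i,(1+\delta)i]$ with $m_0\le i\le K$ is good.

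The variable

$$\Delta:=\frac{k^{1/2}}K\sum_{m_1<i\le K}(Z_i-1)$$

depends only on the $\xi_i$ with $i>m_1$. On $\Omega_0$, (3.5)–(3.7) give

$$|k^{1/2}(H_K-1)-\Delta|\le Cu^{3/2}/R\le u^{-2},\qquad|H_K-1|\le u^{-3}. \tag{3.12}$$

At least one of the following three cases holds.

*Case 1: $P\{|\Delta|\le\epsilon-1/u\}\ge1/3$.* Work on the intersection of this event with $\Omega_0$. There $k^{1/2}|H_K-1|\le\epsilon-1/u+u^{-2}$, and (3.7) implies $\kappa_2\ge\lfloor k\rfloor$.

If $\kappa_2\le2K$, then $[K,(1+\delta)K]$ is good by (3.8), so (3.11) holds. If $\kappa_2>2K$, the definition of $\kappa_2$ gives

$$k^{1/2}|H_j-H_K|\le2u^2\sqrt{k/K}\le Cu^{-2},\qquad K\le j\le\kappa_2.$$

Then $[\kappa_2/2,\kappa_2]$ is good, and (3.1) gives $\mathrm{PER}(\hat\mu,r_n)\ge c$. In Case 1, therefore, $E\,\mathrm{PER}(\hat\mu,r_n)\ge c\delta/\log^2u\ge\psi_n(\beta)$.

*Case 2: the event $\Omega_1:=\{\Delta>\epsilon-1/u\}$ has probability at least $1/3$.* Write $a_i:=a_{i,m_1}$ and $z:=\tau-\omega+C_1/u$, where the constant $C_1$ is chosen below. Define

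$$\Omega_2:=\Big\{\Big|\sum_{i\le m}a_{i,m}(\xi_i-1)\Big|\le\tau-\frac1u\ \text{ for all }m\in\mathcal M,\ m\le m_0\Big\},$$

$$\Omega_3:=\Big\{\sum_{m_0<i\le m_1}a_i(\xi_i-1)\le-z\Big\}.$$

The events $\Omega_1,\Omega_2,\Omega_3$ involve disjoint sets of the $\xi_i$, so they are independent.

*Step 1: the weights.* Put

$$\sigma^2(p):=\int_0^1(1-t^p)^2\,dt=\frac{2p^2}{(p+1)(2p+1)}.$$

By monotonicity of the integrand, $\big|\sum_iw_{i,m}^2-m\sigma^2(p(m))\big|\le1$. For $m\in\mathcal M$ we have $p(m)\ge1/(2u)$, and hence

$$0\le a_{i,m}\le Cu\,m^{-1/2}. \tag{3.13}$$

Since $\log m_1=\frac{2\beta}{2\beta+1}\log n+O(1)$, we have $p(m_1)=\beta+O(1/\log n)$. So the sequence $(a_i)$ decreases from $a_1\le Ck^{-1/2}$ to $a_{m_1}=0$. Also $\epsilon-(i/k)^\beta=\epsilon w_{i,m_1}+O(1/u)$ uniformly in $i\le m_1$. Consequently,

$$k^{-1/2}\sum_{i\le m_1}a_i\big(\epsilon-(i/k)^\beta\big)=\epsilon\,\sigma(\beta)\sqrt{m_1/k}+O(1/u)=\omega+O(1/u). \tag{3.14}$$

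*Step 2: the probabilities.* Let $\Phi$ be the standard normal distribution function. By the Berry–Esseen theorem, if $\sum_ic_i^2=1$, then the distribution function of $\sum_ic_i(\xi_i-1)$ differs from $\Phi$ by at most $C\max_i|c_i|$. We have $|\mathcal M|\le u\log n$ and $e^{-\tau^2/2}=1/(u\log n)$. With (3.13), this gives

$$P(\Omega_2^c)\le u\log n\,\big(2\Phi(-\tau+1/u)+Cu\,i_0^{-1/2}\big)\le C/u.$$

The sum in $\Omega_3$ has variance $1-O(1/R)$, and $z^2/2\le\tau^2/2-\omega u+C$. Therefore

$$P(\Omega_3)\ge cu^{-1}e^{-z^2/2}-Ck^{-1/2}\ge cu^{-2}\psi_n(\beta).$$

By independence and Lemma 1, the event $\Omega:=\Omega_0\cap\Omega_1\cap\Omega_2\cap\Omega_3$ satisfies

$$P(\Omega)\ge cu^{-2}\psi_n(\beta)-(\log n)^{-2}\ge cu^{-2}\psi_n(\beta). \tag{3.15}$$

The remaining steps take place on $\Omega$.

*Step 3: $\kappa_1>m_0$.* Let $m\in\mathcal M$ with $m\le m_0$, so that $Rm\le k$. By (3.5)–(3.7), (3.13) and $\sum_ia_{i,m}\le\sqrt m$,

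$$\Big|\sum_{i\le m}a_{i,m}(Z_i-H_{Rm})\Big|\le\tau-\frac1u+Cu\sqrt{m/k}+Cu^{3/2}R^{-1/2}\le\tau-\frac1{2u}.$$

Since $Rm\ge i_0$, (3.7) also gives $\tau H_{Rm}\ge\tau-u^{-2}$. So the inequality defining $\kappa_1$ fails at $m$.

*Step 4: $\kappa_1\le m_1$.* Summation by parts and (3.5) give

$$\Big|\sum_{i\le m_0}a_i(\xi_i-1)\Big|\le2a_1u^{3/2}\sqrt{m_0}\le Cu^{-5/2}.$$

The sequence $c_i:=a_i((i\vee i_0)/k)^\beta$, $i\le m_1$, is a product of two monotone sequences. Its maximum and its total variation are at most $Ck^{-1/2}$. So summation by parts also gives $|\sum_ic_i(\xi_i-1)|\le Cu^{3/2}$. Replacing $i\vee i_0$ by $i$ changes $\sum_ic_i$ by at most $Ci_0k^{-1/2}$. Combining these bounds with (3.6) and the definition of $\Omega_3$, we obtain

$$\sum_{i\le m_1}a_i(Z_i-1)\le-z+k^{-1/2}\sum_{i\le m_1}a_i(i/k)^\beta+Cu^{-2}. \tag{3.16}$$

By (3.12) and the definition of $\Omega_1$, we have $H_K-1\ge(\epsilon-2/u)k^{-1/2}>0$. Hence (3.14) and (3.16) yield

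$$\sum_{i\le m_1}a_i(Z_i-H_K)\le-z-\omega+C_0/u,$$

where $C_0$ does not depend on $C_1$. Choose $C_1:=C_0+1$. The right side is then $-\tau-1/u$, which is less than $-\tau H_K$ by (3.12). Thus $\kappa_1\le m_1$.

*Step 5: the graph crosses the true value.* By (3.16) and summation by parts,

$$\sum_{i<m_1}(a_i-a_{i+1})\,i\,(H_i-1)=\sum_{i\le m_1}a_i(Z_i-1)\le-z+C\le-1.$$

The coefficients $a_i-a_{i+1}$ are nonnegative. By (3.7), the terms with $i<m_0$ contribute at most $Cu^{-5/2}$ in absolute value. So $H_i<1$ for some $i\in[m_0,m_1)$. Since $H_K>1$, there is $i^*\in[m_0,K)$ with $H_{i^*}\le1\le H_{i^*+1}$. By (3.8), $|H_j-1|\le2u^{-2}k^{-1/2}$ for $i^*\le j\le(1+\delta)i^*$, so this interval is good.

Steps 3–5 show that (3.11) holds on $\Omega$. With (3.15), we conclude that

$$E\,\mathrm{PER}(\hat\mu,r_n)\ge\frac{c\,u^{-18-8\beta_2}}{\log^2u}\,\psi_n(\beta)\ge(\log\log n)^{-10-4\beta_2}\,\psi_n(\beta).$$

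*Case 3: $P\{\Delta<-(\epsilon-1/u)\}\ge1/3$.* Take this event as $\Omega_1$, and replace "$\le-z$" by "$\ge z$" in $\Omega_3$. All error bounds used in Case 2 are two-sided, so the same argument applies with the signs reversed. □

For the converse we perturb the Pareto law $1-F(t)=1/t$, $t\ge1$. Expectations under this law are denoted by $E_0$.

**Lemma 2.** *Let $\epsilon+u^{-2}\le x\le2\epsilon$. For each $\beta\in B$ there is $G_\beta\in\mathcal F_\beta$ with $\gamma=1+xk^{-1/2}$ such that the following hold.*

(a) *The likelihood ratio $L$ of the sample under $G_\beta$ with respect to the Pareto law satisfies*

$$\log E_0L^q\le\tfrac12q^2\omega^2(x/\epsilon)^{2+1/\beta}+1,\qquad2\le q\le u^2.$$

(b) *Let $J_\beta:=[\gamma-r_n,\gamma+r_n]$ be the strip belonging to $G_\beta$. For every plot $\nu$ there is $\beta\in B$ with*

$$E_0\,\nu(J_\beta)\le\frac{C}{\log n}\,\log\frac{8\epsilon}{x-\epsilon}.$$

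*Proof.* Put

$$d:=xk^{-1/2},\qquad h(v):=(d-De^{-\beta v})_+,\qquad I(v):=\int_0^vh(s)\,ds.$$

Let $G_\beta$ be the law of $\exp(\xi+I(\xi))$, where $\xi$ is standard exponential. Then (2.5) holds with $\gamma=1+d$ and $\eta(s)=-\min(d,Ds^\beta)/\gamma$, so $G_\beta\in\mathcal F_\beta$.

(a) The law $G_\beta$ is equivalent to the Pareto law. The log-likelihood ratio of one observation, evaluated at $\exp(\xi+I(\xi))$, is

$$\lambda:=I(\xi)-\log(1+h(\xi)).$$

Hence $Ee^{-\lambda}=1$ and $E_0L^q=(Ee^{(q-1)\lambda})^n$.

The function $h$ vanishes up to the point $v_0$ given by $e^{-v_0}=x^{1/\beta}k/n$. Thus $|\lambda|\le d(1+\xi-v_0)1\{\xi>v_0\}$. Put $\varrho:=k^{-1/2}/n$, and note that $d^3e^{-v_0}\le C\varrho$. Since $u^2d\to0$, Taylor's formula gives

$$Ee^{t\lambda}=1+tE\lambda+\tfrac12t^2E\lambda^2+O(|t|^3\varrho),\qquad|t|\le u^2.$$

The choice $t=-1$ shows that $E\lambda=\frac12E\lambda^2+O(\varrho)$. Therefore

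$$Ee^{(q-1)\lambda}=1+\tfrac12q(q-1)E\lambda^2+O(q^3\varrho).$$

Integration by parts gives $\int_0^\infty(I^2-2Ih)e^{-v}dv=0$. Consequently,

$$E\lambda^2=\int_0^\infty(I-h)^2e^{-v}dv+O(\varrho)=\int_0^\infty h^2e^{-v}dv+O(\varrho).$$

After the substitution $e^{-v}=tk/n$, the last integral becomes

$$\frac1n\int_0^\infty(x-t^\beta)_+^2\,dt=\frac{\omega^2}n\Big(\frac x\epsilon\Big)^{2+1/\beta}.$$

Since $nq^3\varrho\to0$, assertion (a) follows.

(b) The endpoints of $J_\beta$ are $1+k^{-1/2}(x\pm\epsilon(1+d))$. So $y\in J_\beta$ implies

$$(x-\epsilon)/2\le k^{1/2}(y-1)\le4\epsilon.$$

For a given $y$, this confines $\log k$ to an interval of length $2\log(8\epsilon/(x-\epsilon))$. Now

$$\log k=\theta\log(nD^2)-2\log D,\qquad\theta:=\frac{2\beta}{2\beta+1}, \tag{3.17}$$

so the derivative of $\log k$ with respect to $\beta$ is at least $c\log n$ on $B$. By Fubini's theorem,

$$\int_BE_0\,\nu(J_\beta)\,d\beta\le\sup_y\int_B1\{y\in J_\beta\}\,d\beta\le\frac C{\log n}\log\frac{8\epsilon}{x-\epsilon}.$$

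Since $B$ has positive length, (b) follows. □

*Proof of (2.7).* Apply Lemma 2 with $x=\epsilon+u^{-2}$, and take $\beta$ from part (b). Put $q:=u/\omega$ and $\Lambda:=e^{\omega u}$. Then $\Lambda^{-q}=e^{-u^2}$, and part (a) gives $E_0L^q\le Ce^{u^2/2}$. Splitting according to whether $L\le\Lambda$, we find

$$E_{G_\beta}\nu(J_\beta)=E_0[L\,\nu(J_\beta)]\le\Lambda E_0\,\nu(J_\beta)+\Lambda^{1-q}E_0L^q\le C\Lambda\,\frac{\log u+1}{\log n}.$$

The right side is at most $C\psi_n(\beta)\log\log\log n$. This completes the proof of Theorem 2. □

For Theorem 3 we need the probabilities $P_i(F):=P_F\{|H_i-1|\le\epsilon k^{-1/2}\}$, where again $\gamma=1$.

**Lemma 3.** (a) *For each $M>1$, uniformly in $k/M\le i\le Mk$,*

$$P_i(F)\ge g_\beta(i/k)-o(1),\qquad P_i(F_\beta)=g_\beta(i/k)+o(1).$$

(b) *For all $1\le i<n$, we have $P_i(F_\beta)\le C\min(i/k,\,k/i)^{1/2}$.*

*Proof.* (a) Let $N(s)$ be the number of $j\le n$ with $V_j\le s$. The event $\{V_{i+1}\le2i/n\}$ has probability tending to one. On this event, (3.4) gives $b_i=i^{-1}\int_0^{V_{i+1}}N(s)\eta(s)s^{-1}ds$. With the nonrandom number $\bar b_i:=(n/i)\int_0^{i/n}\eta(s)\,ds$, it follows that

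$$|b_i-\bar b_i|\le\frac Di\int_0^{2i/n}|N(s)-ns|\,s^{\beta-1}ds+\frac{Dn}i\Big(\frac{2i}n\Big)^\beta\Big|V_{i+1}-\frac in\Big|.$$

The right side has mean at most $Ci^{-1/2}(i/n)^\beta=o(k^{-1/2})$. By the central limit theorem, with $t=i/k$,

$$P_i(F)=P\{|W(t)/t+k^{1/2}\bar b_i|\le\epsilon\}+o(1).$$

We have $k^{1/2}|\bar b_i|\le t^\beta/(1+\beta)$, with equality for $F_\beta$. The normal probability on the right decreases as $|\bar b_i|$ increases, which proves (a).

(b) For $F_\beta$, (3.4) holds without restriction on $V_{i+1}$. With $\bar\xi_i:=1+S_i/i$, we have

$$H_i=\bar\xi_i+b_i,\qquad 0\le b_i=DV_{i+1}^\beta\cdot\frac1i\sum_{j\le i}\frac{1-(V_j/V_{i+1})^\beta}\beta\le DV_{i+1}^\beta\,\bar\xi_i.$$

Given $V_{i+1}$, the event $\{|H_i-1|\le\epsilon k^{-1/2}\}$ thus confines $\bar\xi_i$ to an interval of length at most $2\epsilon k^{-1/2}+DV_{i+1}^\beta$. The gamma variable $\bar\xi_i$ is independent of $V_{i+1}$ and has density at most $\sqrt i$. Also $EV_{i+1}^\beta\le C(i/n)^\beta$. This gives $P_i(F_\beta)\le C\sqrt{i/k}$ for $i\le k$.

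Now let $i>k$. The ratios $V_j/V_{i+1}$, $j\le i$, are distributed as the order statistics of $i$ independent uniform variables. By Chebyshev's inequality, outside an event of probability at most $C/i$, we have $V_{i+1}\ge i/(2n)$ and the average in the last display is at least $1/(2+2\beta)$. In that case $b_i\ge ck^{-1/2}(i/k)^\beta$, which is at least $2\epsilon k^{-1/2}$ once $i/k$ exceeds a suitable constant. For such $i$,

$$P_i(F_\beta)\le C/i+P\{|\bar\xi_i-1|\ge\epsilon k^{-1/2}\}\le Ck/i.$$

For the remaining $i>k$, the asserted bound is trivial. □

*Proof of Theorem 3.* (i) The function $g_\beta(t)$ is positive and jointly continuous. By Lemma 3, it is at most $C\min(t,1/t)^{1/2}$. Hence $Q$ is positive and continuous on $B$. We have

$$\log n\cdot E_F\,\mathrm{PER}(\mu^{\rm alt},r_n)=\sum_{i<n}\log\frac{i+1}i\,P_i(F).$$

By Lemma 3(a), the terms with $k/M\le i\le Mk$ sum to at least $\int_{1/M}^Mg_\beta(t)\,dt/t+o(1)$, with equality for $F_\beta$. By Lemma 3(b), for $F_\beta$ the other terms sum to at most $CM^{-1/2}$. Letting $M\to\infty$ proves (2.8).

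For a fixed axis, $E_{F_\beta}\mathrm{PER}(\mu,r_n)=\sum_i\mu_iP_i(F_\beta)$. With $\theta$ as in (3.17), we have $d\theta=2(2\beta+1)^{-2}d\beta$. In view of (2.8), it is enough for (2.9) to show that

$$\sup_{i<n}\ \log n\int_{\beta\in B}\frac{P_i(F_\beta)}{Q(\beta)}\,d\theta\le1+o(1).$$

Substitute $v=\log(i/k)$, so that $|dv|=\log(nD^2)\,d\theta$. By Lemma 3(b), the region $|v|>\log M$ contributes at most $CM^{-1/2}$. If the region $|v|\le\log M$ is nonempty, all its values of $\beta$ lie within $C\log M/\log n$ of a single $\beta'\in B$. By Lemma 3(a) and uniform continuity, it contributes at most

$$\frac1{Q(\beta')}\int_{-\log M}^{\log M}g_{\beta'}(e^v)\,dv+o(1)\le1+o(1),$$

uniformly in $i$. Letting $M\to\infty$ proves (2.9).

(ii) By (3.5), (3.6) and (3.10), there is a constant $C_2$ such that on $\Omega_0$, uniformly in $i_0\le i\le j\le2k$,

$$k^{1/2}|b_i|\le C_2,\qquad k^{1/2}|b_j-b_i|\le C_2\,\frac{j-i}j+o(1).$$

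By Donsker's theorem, $k^{1/2}S_{\lceil kt\rceil}/\lceil kt\rceil$ converges in law to $W(t)/t$, uniformly on compact subsets of $(0,\infty)$. Given $\alpha>0$, choose $M$ so that, with probability greater than $1-\alpha$, the process $W(t)/t$ takes values both above $C_2+1$ and below $-C_2-1$ on $[1/M,1]$. Then choose $d>0$ small enough that, for large $n$, the following two statements hold together with probability at least $1-2\alpha$:

- $H_i-1$ changes sign on $k/M\le i\le k+1$;
- $|H_j-H_i|\le\epsilon k^{-1/2}/2$ for all such $i$ and all $i\le j\le(1+d)i$.

If the sign changes between $i$ and $i+1$, then $[i,(1+d)i]$ is good. Hence $\mathrm{PER}(\mu^{\rm alt},r_n)\ge\log(1+d)/\log n$. The choices of $M$ and $d$ do not depend on $\beta$ or $F$, so the first statement of (2.10) follows.

For the second statement, apply Lemma 2 with $x=2\epsilon$ and $q=2$, and take $\beta$ from part (b). The Cauchy–Schwarz and Markov inequalities give

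$$P_{G_\beta}\Big\{\nu(J_\beta)\ge\frac y{\log n}\Big\}\le(E_0L^2)^{1/2}\Big(\frac{\log n}y\,E_0\,\nu(J_\beta)\Big)^{1/2}\le Cy^{-1/2}.\qquad\square$$

## 4. Concluding Remark

Theorem 2 leaves open the exact power of $\log\log n$ in the optimal mean occupation time. For $\rho=0$, Theorem 1 gives a lower bound that we do not claim to be best possible. All results are asymptotic and concern iid data. The powers of $u$ in the definition of the tuned axis were chosen to simplify the proofs, and they would need calibration before use at realistic sample sizes.
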